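\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\intercal}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{Learning with Shared Representations:\\ Short Proofs of the Statistical Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clients whose regression parameters share a low-dimensional subspace can estimate it together, even if each holds only two samples. Niu, Su, Xu, and Yang bounded the error of a spectral estimator for this problem and proved a nearly matching minimax lower bound. We give short, elementary proofs of both theorems.

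For the upper bound, we truncate the scalar responses and combine one matrix identity with a net argument. No matrix Bernstein inequality is needed. For the lower bound, one construction with random signs and one application of convexity give both terms of the rate. The conclusions are also stronger. The condition number disappears from the upper bound for the same estimator, and the lower bound holds under fewer hypotheses. In the Gaussian model, we obtain the minimax rate up to constants whenever each client has at least two samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated and multi-task learning, a client often has far fewer samples than features. It can still fit a good model if the relevant features are common to many clients and can be learned jointly. The basic statistical question is how accurately this common part can be recovered.

The standard model has $M$ clients. Client $i$ holds $n_i$ independent pairs $(x_{ij},y_{ij})\in\R^d\times\R$, and $N=\sum_i n_i$. With $\Gamma_i=\E[x_{ij}x_{ij}^\T]$ unknown, the data satisfy
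\begin{equation}\label{eq:model}
y_{ij}=x_{ij}^\T\theta_i^\star+\xi_{ij},\qquad \Gamma_i\theta_i^\star=B^\star\alpha_i^\star .
\end{equation}
Here $\xi_{ij}$ is noise, $\alpha_i^\star\in\R^k$ belongs to client $i$, and the $k$ orthonormal columns of $B^\star$ span the subspace to be estimated. Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the eigenvalues of the \emph{client diversity matrix}
\[
D=\frac1N\sum_{i=1}^M n_i\alpha_i^\star(\alpha_i^\star)^\T .
\]
\citet{niu} showed that the minimax error is at least of order $\cR\wedge1$, where
\begin{equation}\label{eq:rate}
\cR=\sqrt{\frac{d}{N\lambda_k}}+\sqrt{\frac{Md}{N^2\lambda_k^2}}\,,
\end{equation}
and that a spectral estimator has, with high probability, error
\begin{equation}\label{eq:old}
O\bigg(\bigg(\sqrt{\frac{d\lambda_1}{N\lambda_k^2}}+\sqrt{\frac{Md}{N^2\lambda_k^2}}\bigg)\log^3(d+N)\bigg).
\end{equation}
Their upper bound rests on eight lemmas, a truncated matrix Bernstein inequality, and Wedin's theorem. Their lower bound uses a separate construction and divergence calculation for each term of \eqref{eq:rate}. This paper proves both results from three short lemmas.

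\subsection{Main Results}

Theorems \ref{thm:upper} and \ref{thm:lower} below imply Theorems 4.1 and 5.1 of \citet{niu}, respectively. Table~\ref{tab:compare} compares the statements. The upper bound concerns their estimator, unchanged, with sub-gaussian covariates, unknown client-specific covariances, and arbitrary sample sizes $n_i\ge2$. It covers their nonlinear extension as well. Corollary~\ref{cor:sharp} removes the remaining logarithm in the Gaussian model by applying the estimator to the signs of the responses.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{\citet{niu}} & \textbf{This Work}\\ \hline
Upper bound & \eqref{eq:old} & $O(\cR\log^{3/2}(d+N))$\\ \hline
Lower bound & $\Omega(\cR\wedge1)$ & $\Omega(\cR\wedge1)$\\ \hline
Range of $M$ in the lower bound & $M\ge(1+\rho_2)k$, $\ k=\Omega(\log M)$ & $M\ge k$\\ \hline
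\end{tabular}
\caption{\small Both lower bounds assume $d\ge(1+\rho_1)k$. Here $\rho_1,\rho_2>0$ are constants.}
\label{tab:compare}
\end{table}

\subsection{Analytical Innovations}

The estimator is computed from a sum of $M$ random rank-one matrices, and the original proof controls the tails, truncation bias, and matrix variances of these summands. We treat the sum as a \emph{product} $(S+E)(S+F)^\T$ of two independent noisy copies of one $d\times M$ matrix $S$. After the responses are truncated, $E$ and $F$ are sub-gaussian. Conditionally on one of them, every error term is linear in the other, so a single net bound handles them all. We also split the product along the row space of $S$. This puts the cross terms inside a matrix of rank exactly $k$, and $\lambda_1$ never enters.

For the lower bound, we fix the coefficient vectors up to independent random signs. The matrix $D$ does not depend on the signs, so every draw lies in the parameter space and no concentration argument is required. The log-likelihood involves $\log\cosh$, whose derivative is $\tanh$. The two terms of \eqref{eq:rate} come from the two facts that $\tanh$ is bounded and that it is Lipschitz.

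\subsection{Notation and Organization}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_k(A)$ for the $k$-th largest singular value, $A^\dagger$ for the pseudoinverse, and $a\wedge b$ for the minimum. The set of $d\times k$ matrices with orthonormal columns is $\cO^{d\times k}$. The sub-gaussian norm of a random variable, centered or not, is $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. The constants $C$, and those hidden in $O,\Omega,\Theta$, depend only on the constants in the assumptions.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} gives the assumptions. The two theorems are stated in Sections \ref{sec:upper} and \ref{sec:lower} and proved in Sections \ref{sec:proof-upper} and \ref{sec:proof-lower}. Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Statistical Rates for Shared Subspaces.}
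Earlier bounds are due to \citet{tripuraneni}, \citet{du}, and \citet{duchi}. From \citet{niu} we take the estimator, the rate \eqref{eq:rate}, and the plan of applying Fano's inequality with one moving column and random coefficients. \citet{wang} reduce the effect of the condition number by screening the clients.

The closest subsequent work is that of \citet{cck}, who already attain \eqref{eq:rate} without a condition number for other estimators and equal sample sizes. They treat linear regression with $n_i\gtrsim d$, and single-index models with Gaussian covariates, where they lose logarithmic factors in the case of additive noise. Their analysis uses response truncation, and their nonlinear lower bounds use discrete priors, so neither device is new here. For the linear lower bound they invoke \citet{niu}.

\paragraph{Subspace Perturbation.}
Lemma \ref{lem:perturb} is in the spirit of the refined perturbation bound of \citet{caizhang}, on which \citet{cck} rely. Having two independent copies allows a direct proof from \eqref{eq:wedin}, an elementary case of the theorem of \citet{wedin}. Lemma \ref{lem:net} is the usual net argument \citep[Section 4.4]{vershynin}.

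\paragraph{Symmetric Mixtures and Binary Responses.}
\citet{azizyan} bound the divergence between symmetric Gaussian mixtures by a tangent line to $\log\cosh$. Lemma \ref{lem:kl} applies this idea to a batch of regression samples with a common sign. Lower bounds for mixed regression with one sample per sign appear in \citet{chen}. Estimating a direction from the signs of Gaussian measurements, as in Corollary \ref{cor:sharp}, is standard in one-bit compressed sensing \citep{plan}.

\section{Model and Assumptions}\label{sec:model}

The upper bound uses only two properties of the data.

\begin{assumption}[Sub-gaussian data]\label{ass:subg}
The pairs $(x_{ij},y_{ij})$ are independent. There is a constant $K\ge1$ such that $\|y_{ij}\|_{\psi_2}\le K$ and $\|u^\T x_{ij}\|_{\psi_2}\le K$ for all $i,j$ and all unit vectors $u$.
\end{assumption}

\begin{assumption}[Shared subspace]\label{ass:shared}
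There are $B^\star\in\cO^{d\times k}$ and $\alpha_i^\star\in\R^k$, with $\lambda_k>0$, such that $\E[y_{ij}x_{ij}]=B^\star\alpha_i^\star$ for all $i,j$.
\end{assumption}

Both hold in the setting of \citet[Assumptions 3.1--3.4]{niu}. There the covariates and noises in \eqref{eq:model} are independent, centered, and sub-gaussian with constant variance proxies, and $\|\theta_i^\star\|=\|\Gamma_i^{-1}B^\star\alpha_i^\star\|=O(1)$. Thus $\|y_{ij}\|_{\psi_2}=O(1)$ and $\E[y_{ij}x_{ij}]=\Gamma_i\theta_i^\star$. They also hold under Assumption 8.1 of that paper, through which its nonlinear Theorem 7.1 is proved.\footnote{We use the same scale conventions as the proofs in that paper. The eigenvalues of $\Gamma_i$ are of constant order, as in the proof of its Theorem 4.1. In the nonlinear model the responses have mean $O(1)$, as in the proof of its Lemma A.4.}

\begin{definition}[Principal angle distance]
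For $U,V\in\cO^{d\times k}$, set $\|\sin\Theta(U,V)\|=\|UU^\T-VV^\T\|$.
\end{definition}

This distance satisfies the triangle inequality. It equals $\|(I-UU^\T)VV^\T\|$ \citep[Section 2.5]{golub}, and in particular it is at most one.

\section{Estimator and Error Upper Bound}\label{sec:upper}

We recall the estimator of \citet{niu}, allowing odd $n_i$. Split the samples of client $i$ into fixed sets $J_i$ and $J_i'$ of sizes $\lfloor n_i/2\rfloor$ and $\lceil n_i/2\rceil$. For $n_i\ge2$, both sizes are at least $n_i/3$. Define
\begin{equation}\label{eq:Z}
\overline z_i=\frac1{|J_i|}\sum_{j\in J_i}y_{ij}x_{ij},\qquad
\widetilde z_i=\frac1{|J_i'|}\sum_{j\in J_i'}y_{ij}x_{ij},\qquad
Z=\sum_{i=1}^M n_i\overline z_i\widetilde z_i^\T .
\end{equation}
The columns of $\widehat B$ are $k$ leading left singular vectors of $Z$, or $k$ leading right singular vectors.

\begin{theorem}\label{thm:upper}
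Let Assumptions \ref{ass:subg} and \ref{ass:shared} hold, and let $n_i\ge2$ for all $i$. With probability at least $1-10(d+N)^{-10}$,
\[
\|\sin\Theta(\widehat B,B^\star)\|=O\bigg(\bigg(\sqrt{\frac{d}{N\lambda_k}}+\sqrt{\frac{Md}{N^2\lambda_k^2}}\bigg)\log^{3/2}(d+N)\bigg).
\]
If in addition $|y_{ij}|\le K$ almost surely for all $i,j$, then $\E\|\sin\Theta(\widehat B,B^\star)\|=O(\cR\wedge1)$.
\end{theorem}

Since $\lambda_1\ge\lambda_k$, the first statement implies \eqref{eq:old}.

\section{Minimax Lower Bound}\label{sec:lower}

The \emph{Gaussian model} is $y_{ij}=x_{ij}^\T B\alpha_i+\xi_{ij}$, with all $x_{ij}\sim N(0,I_d)$ and $\xi_{ij}\sim N(0,1)$ independent. Fix $\lambda_1\ge\lambda_k>0$. For sample sizes $\vec n=(n_1,\dots,n_M)$ summing to $N$, the parameter space of \citet{niu} is
\[
\Psi^{\vec n}_{\lambda_1,\lambda_k}=\Big\{\alpha\in\R^{k\times M}:\ \max_i\|\alpha_i\|=O(1),\quad \Omega(\lambda_k)I_k\preceq\frac1N\sum_{i=1}^M n_i\alpha_i\alpha_i^\T\preceq O(\lambda_1)I_k\Big\}.
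\]
As they do, we assume $M\ge k$ and $k\lambda_k=O(1)$, without which this set is empty. Every client has a sample, so $N\ge M$.

\begin{theorem}\label{thm:lower}
In the Gaussian model, let $d\ge(1+\rho_1)k$ for a constant $\rho_1>0$. Then
\begin{equation}\label{eq:minimax}
\inf_{\widehat B}\ \sup_{B\in\cO^{d\times k}}\ \sup_{\vec n}\ \sup_{\alpha\in\Psi^{\vec n}_{\lambda_1,\lambda_k}}\E\|\sin\Theta(\widehat B,B)\|
=\Omega\bigg(\bigg(\sqrt{\frac{d}{N\lambda_k}}+\sqrt{\frac{Md}{N^2\lambda_k^2}}\bigg)\wedge1\bigg).
\end{equation}
The bound already holds for a fixed $\vec n$ with all $n_i\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$.
\end{theorem}

The two theorems together determine the minimax rate for every condition number.

\begin{corollary}\label{cor:sharp}
In the setting of Theorem \ref{thm:lower}, let $N\ge2M$ and restrict the supremum to $\min_i n_i\ge2$. Then the left side of \eqref{eq:minimax} is $\Theta(\cR\wedge1)$.
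\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, note that $y_{ij}\sim N(0,1+\|\alpha_i\|^2)$ and $\E[x_{ij}\mid y_{ij}]=B\alpha_i\,y_{ij}/(1+\|\alpha_i\|^2)$. Hence
\[
\E[\operatorname{sign}(y_{ij})x_{ij}]=\sqrt{\frac{2}{\pi(1+\|\alpha_i\|^2)}}\;B\alpha_i .
\]
The scalar factor is $\Theta(1)$. So the pairs $(x_{ij},\operatorname{sign}(y_{ij}))$ satisfy Assumptions \ref{ass:subg} and \ref{ass:shared} with a diversity matrix whose smallest eigenvalue is $\Omega(\lambda_k)$. Apply the second part of Theorem \ref{thm:upper} to them.
\end{proof}

\section{Proof of the Upper Bound in Theorem \ref{thm:upper}}\label{sec:proof-upper}

We use one deterministic lemma and one probabilistic lemma, both proved at the end of this section.

\begin{lemma}[Two noisy copies]\label{lem:perturb}
Let $S,E,F\in\R^{d\times M}$, where $S$ has rank $k$ and $\sigma=\sigma_k(S)$. Let $B^\star\in\cO^{d\times k}$ and $W\in\cO^{M\times k}$ span the column and row spaces of $S$, and put
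\[
\Pi=I_M-WW^\T,\qquad a=\max\{\|EW\|,\|FW\|\},\qquad b=\|E\Pi F^\T\| .
\]
If $\widehat B$ consists of $k$ leading left (or right) singular vectors of $(S+E)(S+F)^\T$, then
\[
\|\sin\Theta(\widehat B,B^\star)\|\le\frac{2a}{\sigma}+\frac{8b}{\sigma^2}.
\]
\end{lemma}

\begin{lemma}[Net bound]\label{lem:net}
Let $G\in\R^{d\times M}$ be random, with $\|u^\T Gv\|_{\psi_2}\le L$ for all unit vectors $u,v$. Let $A\in\R^{M\times q}$ be independent of $G$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\|GA\|\le4L\|A\|\sqrt{d+q+t}.
\]
\end{lemma}

We also use two scalar facts \citep[Sections 2.5 and 2.6]{vershynin}: $(\E X^4)^{1/4}\le C\|X\|_{\psi_2}$, and, for independent $X_j$,
\begin{equation}\label{eq:hoeffding}
\Big\|\sum_j(X_j-\E X_j)\Big\|_{\psi_2}^2\le C\sum_j\|X_j\|_{\psi_2}^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $t\ge1$ and a level $L\ge1$ such that $\delta:=\max_{i,j}\pr(|y_{ij}|>L)\le1/N$.

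\medskip\noindent\textbf{Step 1: Writing $Z$ as a product.}
Let $S$ have columns $\sqrt{n_i}B^\star\alpha_i^\star$. Since $SS^\T=NB^\star D(B^\star)^\T$, it has the same column space as $B^\star$, and $\sigma_k(S)^2=N\lambda_k$. Set $y_{ij}'=y_{ij}\mathbf 1\{|y_{ij}|\le L\}$. Let $E$ be the matrix with $i$-th column
\[
\frac{\sqrt{n_i}}{|J_i|}\sum_{j\in J_i}\big(y_{ij}'x_{ij}-B^\star\alpha_i^\star\big),
\]
and define $F$ in the same way from the sets $J_i'$. The matrices $E$ and $F$ are independent. With probability at least $1-N\delta$ no response is truncated, and then $Z=(S+E)(S+F)^\T$.

\medskip\noindent\textbf{Step 2: Checking that the noise is sub-gaussian.}
For unit vectors $u\in\R^d$ and $v\in\R^M$,
\[
u^\T Ev=\sum_{i=1}^M\sum_{j\in J_i}c_{ij}\big(y_{ij}'\,u^\T x_{ij}-\E[y_{ij}\,u^\T x_{ij}]\big),\qquad c_{ij}=\frac{v_i\sqrt{n_i}}{|J_i|}.
\]
We have $\sum c_{ij}^2=\sum_i v_i^2n_i/|J_i|\le3$ and $\|y_{ij}'\,u^\T x_{ij}\|_{\psi_2}\le LK$. By \eqref{eq:hoeffding}, the centered version of $u^\T Ev$ has sub-gaussian norm $O(L)$. The mean of $u^\T Ev$ is $O(1)$, because $\sum|c_{ij}|\le\sqrt{3N}$ and, by H\"older's inequality,
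\[
\big|\E[(y_{ij}-y_{ij}')\,u^\T x_{ij}]\big|\le\big(\E y_{ij}^4\big)^{1/4}\big(\E(u^\T x_{ij})^4\big)^{1/4}\sqrt\delta\le C/\sqrt N .
\]
Thus $\|u^\T Ev\|_{\psi_2}\le CL$, and the same holds for $F$.

\medskip\noindent\textbf{Step 3: Applying the two lemmas.}
Take $W,\Pi,a,b$ as in Lemma \ref{lem:perturb} and write $d_t=d+t$. Apply Lemma \ref{lem:net} with $(G,A)$ equal to $(E,W)$, $(F,W)$, $(E,\Pi F^\T)$, and $(F,I_M)$. Since $k\le d$, with probability at least $1-8e^{-t}$,
\[
a\le CL\sqrt{d_t},\qquad b\le CL\sqrt{d_t}\,\|F\|,\qquad \|F\|\le CL\big(\sqrt{d_t}+\sqrt M\big).
\]
By Lemma \ref{lem:perturb}, with probability at least $1-8e^{-t}-N\delta$,
\[
\|\sin\Theta(\widehat B,B^\star)\|\le C\bigg(\sqrt{\frac{L^2d_t}{N\lambda_k}}+\frac{L^2d_t}{N\lambda_k}+\frac{L^2\sqrt{Md_t}}{N\lambda_k}\bigg).
\]
The middle term is the square of the first and the left side is at most one, so the middle term can be dropped after enlarging $C$. As $d_t\le2dt$ and $L\ge1$, we obtain
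\begin{equation}\label{eq:tail}
\pr\big(\|\sin\Theta(\widehat B,B^\star)\|>CL^2\sqrt t\,\cR\big)\le8e^{-t}+N\delta .
\end{equation}

For the first claim, take $t=10\log(d+N)$ and $L=K\sqrt{11\log(d+N)}$. Markov's inequality gives $\delta\le2e^{-L^2/K^2}=2(d+N)^{-11}\le1/N$, so the right side of \eqref{eq:tail} is at most $10(d+N)^{-10}$. For the second claim, take $L=K$, so that $\delta=0$, and integrate \eqref{eq:tail} over $t\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
Let $U,V\in\cO^{d\times k}$, and let $X,Y$ be matrices of equal size. Suppose that $X$ has the same column space as $V$, and that the columns of $Y$ lie in the span of $U$. Then $(I-UU^\T)VV^\T=(I-UU^\T)(X-Y)X^\dagger$, and so
\begin{equation}\label{eq:wedin}
\|\sin\Theta(U,V)\|\le\|X-Y\|/\sigma_k(X).
\end{equation}

Exchanging $E$ and $F$ transposes $Z=(S+E)(S+F)^\T$ and preserves $a$ and $b$, so it suffices to treat left singular vectors. We may assume $a\le\sigma/2$, since otherwise the bound exceeds one. Insert $I_M=WW^\T+\Pi$ between the two factors of $Z$. Because $S\Pi=0$,
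\[
Z=Z_0+E\Pi F^\T,\qquad Z_0=(SW+EW)(SW+FW)^\T .
\]
As $\sigma_k(SW)=\sigma$, both $d\times k$ factors of $Z_0$ have smallest singular value at least $\sigma/2$. Hence $\sigma_k(Z_0)\ge\sigma^2/4$, and $Z_0$ has the same $k$-dimensional column space as $SW+EW$. Let $B_0\in\cO^{d\times k}$ span this space.

Inequality \eqref{eq:wedin} with $X=SW$ and $Y=SW+EW$ gives $\|\sin\Theta(B_0,B^\star)\|\le a/\sigma$. Next take $X=Z_0$ and $Y=\widehat B\widehat B^\T Z$. By the Eckart--Young theorem, $Y$ is a closest matrix of rank at most $k$ to $Z$ in spectral norm. So $\|Z_0-Y\|\le2\|Z-Z_0\|=2b$, and \eqref{eq:wedin} gives $\|\sin\Theta(\widehat B,B_0)\|\le8b/\sigma^2$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Condition on $A$. The unit spheres of $\R^d$ and $\R^q$ have $1/4$-nets of sizes at most $9^d$ and $9^q$. Approximating a leading pair of singular vectors by net points shows that $\|GA\|\le2\max|u^\T GAv|$, with the maximum over the nets. For each pair, $\|u^\T GAv\|_{\psi_2}\le L\|A\|$, so $\pr(|u^\T GAv|>L\|A\|\sqrt r)\le2e^{-r}$. Take $r=3(d+q)+t$ and a union bound, using $9<e^3$.
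\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{thm:lower}}\label{sec:proof-lower}

We first bound the information held by one client whose coefficient has an unknown sign.

\begin{lemma}[One client]\label{lem:kl}
Let $X\in\R^{n\times d}$ and $\xi\in\R^n$ have independent $N(0,1)$ entries, and let $\eta$ be an independent uniform sign. For $\tau>0$ and a unit vector $v\in\R^d$, let $P_v$ be the law of $(X,y)$ with $y=\eta\tau Xv+\xi$. Then, with $h=n\tau^2$, all unit vectors $v,w$ satisfy
\[
\kl{P_v}{P_w}\le(1-v^\T w)\,h\,(1\wedge3h).
\]
\end{lemma}

\begin{proof}
Put $\mu=\tau Xv$, $\nu=\tau Xw$, and $\phi=\log\cosh$. Under $P_v$, the conditional density of $y$ given $X$, relative to $N(0,I_n)$, is $e^{-\|\mu\|^2/2}\cosh(\mu^\T y)$. Therefore
\[
\log\frac{dP_v}{dP_w}=\frac{\|\nu\|^2-\|\mu\|^2}{2}+\phi(\mu^\T y)-\phi(\nu^\T y).
\]
This is even in $y$, so its mean under $P_v$ can be computed with $y=\mu+\xi$. The pairs $(\mu,\xi)$ and $(\nu,\xi)$ have the same law. Thus the first term has mean zero, and $\mu$ may be replaced by $\nu$ in the mean of the second. This gives
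\begin{align*}
\kl{P_v}{P_w}&=\E\big[\phi(\|\nu\|^2+\nu^\T\xi)-\phi(\nu^\T\mu+\nu^\T\xi)\big]\\
&\le\E\big[(\|\nu\|^2-\nu^\T\mu)\tanh(\|\nu\|^2+\nu^\T\xi)\big]\\
&=(1-v^\T w)\,\E\big[\|\nu\|^2\tanh(\|\nu\|^2+\nu^\T\xi)\big],
\end{align*}
by the convexity of $\phi$ and the identity $\E[\mu\mid\nu,\xi]=(v^\T w)\nu$. Since $\tanh$ is odd, $\E[\tanh(\nu^\T\xi)\mid\nu]=0$. Since it is $1$-Lipschitz and at most one, it follows that
\[
\E\big[\tanh(\|\nu\|^2+\nu^\T\xi)\mid\nu\big]\le1\wedge\|\nu\|^2 .
\]
Finally, $\E\|\nu\|^2=h$ and $\E\|\nu\|^4=n(n+2)\tau^4\le3h^2$.
\end{proof}

We use Fano's inequality \citep[Section 2.10]{cover} in the following form. Let $u$ be uniform on a finite set $\cU$, and let the data have law $Q_u$. For any law $Q$, the mutual information is at most $\max_u\kl{Q_u}{Q}$, so every estimator $\widehat u$ satisfies
\begin{equation}\label{eq:fano}
\pr(\widehat u\ne u)\ge1-\frac{\max_{u\in\cU}\kl{Q_u}{Q}+\log2}{\log|\cU|}.
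\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $n_i\in\{\lfloor N/M\rfloor,\lceil N/M\rceil\}$ summing to $N$. Any two of them differ by a factor of at most two.

\medskip\noindent\textbf{Step 1: Constructing the coefficients.}
Let $g=\lceil M/(2k)\rceil$. Since $M\ge k$, we have $g\le M/k$. Divide the clients into groups $\cG_1,\dots,\cG_{k-1}$ of size $g$ and a last group $\cG_k$ of size $m=M-(k-1)g$. Then
\begin{equation}\label{eq:m}
m\ge g\qquad\text{and}\qquad m\ge M/2-k .
\end{equation}
The number of samples in $\cG_r$ is $N_r\ge gN/(2M)\ge N/(4k)$. With independent uniform signs $\eta_i$ and the standard basis vectors $e_r$, set
\[
\alpha_i=\eta_i\sqrt{N\lambda_k/N_r}\;e_r\qquad\text{for }i\in\cG_r .
\]
For every choice of signs, $\frac1N\sum_in_i\alpha_i\alpha_i^\T=\lambda_kI_k$ and $\|\alpha_i\|^2\le4k\lambda_k=O(1)$. Hence $\alpha\in\Psi^{\vec n}_{\lambda_1,\lambda_k}$.

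\medskip\noindent\textbf{Step 2: Constructing the subspaces.}
Let $p=d-k\ge1$, and let $\cU$ be a maximal $1/8$-separated subset of the unit ball of $\R^p$. The balls of radius $1/8$ around its points cover the unit ball, so $|\cU|\ge8^p$. For $0<\varepsilon\le1/2$ and $u\in\cU\cup\{0\}$, define
\[
v_u=\big(0_{k-1},\ \sqrt{1-\varepsilon^2\|u\|^2},\ \varepsilon u\big)\in\R^d,\qquad B_u=(e_1,\dots,e_{k-1},v_u)\in\cO^{d\times k}.
\]
Then $1-v_u^\T v_0\le\varepsilon^2$. For distinct $u,u'\in\cU$ we have $v_u^\T v_{u'}\ge1-2\varepsilon^2>0$, and so
\begin{equation}\label{eq:sep}
\|\sin\Theta(B_u,B_{u'})\|^2=1-(v_u^\T v_{u'})^2\ge1-v_u^\T v_{u'}=\tfrac12\|v_u-v_{u'}\|^2\ge\frac{\varepsilon^2}{128}>\Big(\frac{\varepsilon}{12}\Big)^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding the divergence.}
Let $Q_u$ be the law of all the data under $B_u$, averaged over the signs. It is a product over clients, and only the factors with $i\in\cG_k$ depend on $u$. Each of these is the law $P_{v_u}$ of Lemma \ref{lem:kl}, with $h_i=N\lambda_k\,n_i/N_k$. The $h_i$ sum to $N\lambda_k$, and each is at most $2N\lambda_k/m$. Therefore
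\[
\kl{Q_u}{Q_0}\le\varepsilon^2H,\qquad\text{where}\quad H=N\lambda_k\Big(1\wedge\frac{6N\lambda_k}{m}\Big).
\]

\medskip\noindent\textbf{Step 4: Applying Fano's inequality.}
Choose $\varepsilon=\frac12(1\wedge\sqrt{p/H})$, so that $\varepsilon^2H\le p/4$. Draw $u$ uniformly from $\cU$, independently of the signs. Given an estimator $\widehat B$, let $\widehat u\in\cU$ minimize $\|\sin\Theta(\widehat B,B_{\widehat u})\|$. By \eqref{eq:fano},
\[
\pr(\widehat u\ne u)\ge1-\frac{p/4+\log2}{p\log8}\ge\frac12 .
\]
When $\widehat u\ne u$, \eqref{eq:sep} forces $\|\sin\Theta(\widehat B,B_u)\|\ge\varepsilon/24$. The risk averaged over $u$ and the signs is thus at least $\varepsilon/48$, and so is the worst-case risk.

It remains to compare $\varepsilon$ with $\cR$. Since $p\ge\rho_1d/(1+\rho_1)$,
\[
\varepsilon=\Omega(\cR'\wedge1),\qquad\text{where}\quad\cR'=\sqrt{\frac d{N\lambda_k}}+\frac{\sqrt{md}}{N\lambda_k}.
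\]
By \eqref{eq:m}, $M\le2(m+d)$, which gives $\cR\le\sqrt2\,(\cR'+(\cR')^2)$. Hence $\cR\wedge1\le3(\cR'\wedge1)$, and \eqref{eq:minimax} follows.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

The upper bound of \citet{niu} follows from a net argument once their matrix is written as a product of two independent copies. Their lower bound follows from one divergence estimate once the coefficients are randomized by signs. These arguments also show that their estimator is minimax optimal up to a logarithmic factor for every condition number.

Two questions are left open. The sign transformation in Corollary \ref{cor:sharp} relies on Gaussian covariates, and we have not removed the logarithm for general sub-gaussian covariates with unbounded responses. Also, the lower bound uses balanced sample sizes. For a prescribed and very unbalanced $\vec n$, other weights in \eqref{eq:Z} may give a faster rate.

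\begin{thebibliography}{99}\small

\bibitem[Azizyan et~al.(2013)]{azizyan}
Azizyan, M., Singh, A., and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. arXiv:1306.2035.

\bibitem[Cai et~al.(2026)]{cck}
Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

\bibitem[Cai and Zhang(2018)]{caizhang}
Cai, T.~T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{The Annals of Statistics}, 46(1):60--89.

\bibitem[Chen et~al.(2013)]{chen}
Chen, Y., Yi, X., and Caramanis, C. (2013). A convex formulation for mixed regression with two components: Minimax optimal rates. arXiv:1312.7006.

\bibitem[Cover and Thomas(2006)]{cover}
Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}. Wiley, second edition.

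\bibitem[Du et~al.(2021)]{du}
Du, S.~S., Hu, W., Kakade, S.~M., Lee, J.~D., and Lei, Q. (2021). Few-shot learning via learning the representation, provably. In \emph{International Conference on Learning Representations}.

\bibitem[Duchi et~al.(2022)]{duchi}
Duchi, J.~C., Feldman, V., Hu, L., and Talwar, K. (2022). Subspace recovery from heterogeneous data with non-isotropic noise. \emph{Advances in Neural Information Processing Systems}, 35:5854--5866.

\bibitem[Golub and Van~Loan(2013)]{golub}
Golub, G.~H. and Van~Loan, C.~F. (2013). \emph{Matrix Computations}. Johns Hopkins University Press, fourth edition.

\bibitem[Niu et~al.(2024)]{niu}
Niu, X., Su, L., Xu, J., and Yang, P. (2024). Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919.

\bibitem[Plan and Vershynin(2013)]{plan}
Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Transactions on Information Theory}, 59(1):482--494.

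\bibitem[Tripuraneni et~al.(2021)]{tripuraneni}
Tripuraneni, N., Jin, C., and Jordan, M. (2021). Provable meta-learning of linear representations. In \emph{International Conference on Machine Learning}, pages 10434--10443.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et~al.(2026)]{wang}
Wang, L.~M., Mclaughlin, C., and Su, L. (2026). On the power of source screening for learning shared feature extractors. arXiv:2602.16125.

\bibitem[Wedin(1972)]{wedin}
Wedin, P.-{\AA}. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT Numerical Mathematics}, 12:99--111.

\end{thebibliography}

\end{document}
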